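# HIDDEN CONVEXITY OF PLANAR POSE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the pose of a calibrated camera by least squares in object space requires minimizing a quadratic function on the rotation group. Semidefinite relaxations of this problem are known to be tight near nondegenerate noise-free data. We prove that for a planar target a semidefinite program with one 6×6 and one 4×4 block is exact for all data. Its solution can be rounded to a global minimizer on the rotation group, and an explicit test on the residual and the field of view guarantees that the target then lies in front of the camera. The reason is a theorem of Hilbert type: a nonnegative quartic form in four variables that is invariant under a complex structure is a sum of squares. The same theorem gives exactness for weak-perspective pose estimation with an arbitrary 3D target. Under full perspective, planarity cannot be dropped. Every semidefinite relaxation with data-independent constraints, whatever its size, fails on some instance with a nearly collinear target, arbitrarily small noise, and all optimal poses in front of the camera.

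*2020 Mathematics Subject Classification.* 90C22, 90C26, 68T45, 14P10.

*Key words and phrases.* Pose estimation, planar target, global optimization, semidefinite relaxation, sums of squares, spectrahedral shadow.

## 1. Introduction.

A pose algorithm that has converged still has to decide whether it has found the best pose. Lee and Moore [15] minimize the object-space error of Lu, Hager and Mjolsness [16] by Newton-type steps on $SO_3$, and use exact searches along geodesics to leave local minima. They prove local quadratic convergence, but note that a finite run may end at a minimum that is not global. The difficulty is familiar for planar targets, such as markers and calibration boards, whose costs commonly have two competing minima [22].

Later work on global optimality follows two routes. One computes all stationary points by algebraic elimination, as in [26]. The other replaces the problem by a convex semidefinite program (SDP), whose dual solution certifies the answer whenever the relaxation is tight [23, 3, 1].

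Relaxations are almost always tight in experiments, but the available guarantees are conditional. Cifuentes, Agarwal, Parrilo and Thomas [9] prove tightness near nondegenerate noise-free instances. Chen, Eaton and Rosen [7] give conditions under which their relaxation of the pose problem has a unique rank-one solution. Brynte et al. [4] relate tightness to sums of squares and produce registration instances on which the standard relaxation fails. Among the problem classes that they classify, only those posed on a circle or a sphere are always tight. Hidden convexity is also known for linear costs with one constraint [19] and for certain unbalanced Procrustes instances [6].

This paper shows that the planar pose problem, minimized over $SO_3$, is a convex problem for every noise level and every number of correspondences (Theorem 4.1 and Corollary 4.2). In particular, the standard relaxation never has a gap on a planar target. To our knowledge no such unconditional result was known. We also show that the optimal poses, if finite in number, form at most four mirror pairs (Theorem 4.3). This is the bound familiar from the noise-free three-point problem.

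The result comes from a symmetry that is usually treated as a nuisance: each pose of a planar target has a mirror pose of equal cost on the other side of the camera. In quaternion coordinates this symmetry is a complex structure on $\mathbb R^4$. Hilbert [14] showed that nonnegative quartics in four variables need not be sums of squares. We show that this one symmetry removes all the exceptions. Equality results of this kind under large reflection groups can be found in [10]. Our proof uses Blekherman's approach through extreme rays of the dual cone [2] and a rank count in the manner of Pataki [18].

For general 3D targets we prove the opposite (Theorem 6.1). No data-independent SDP is always tight, and adding the depth inequalities to a sum-of-squares certificate of fixed degree does not help. This extends the failure observed in [4] from one relaxation to all such relaxations. The underlying obstruction is due to Scheiderer [21]; see also [11, 20]. What is new is its realization by pose data with small noise and physically admissible optima.

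## 2. Problem Formulation.

### 2.1. Definitions.

An *instance* consists of model points $m_i\in\mathbb R^3$ and normalized image points $u_i\in\mathbb R^3$ with $e_3^\top u_i=1$, for $i=1,\dots,n$. We assume that the $u_i$ are not all equal. The projector onto the $i$th line of sight is $U_i=u_iu_i^\top/u_i^\top u_i$. A *pose* is a pair $(R,t)\in SO_3\times\mathbb R^3$, and the columns of $R$ are written $r_1,r_2,r_3$.

### 2.2. Cost function.

The object-space cost and its reduction to the rotation group are

$$
\phi(R,t)=\frac12\sum_{i=1}^n\|(I-U_i)(Rm_i+t)\|^2,\qquad f(R)=\min_t\phi(R,t).
\tag{1}
$$

The minimizing translation is

$$
t(R)=-\Big(\sum_i(I-U_i)\Big)^{-1}\sum_i(I-U_i)Rm_i .
\tag{2}
$$

It is linear in $R$, so $f$ is a quadratic form in the entries of $R$. We put $f_*=\min_{SO_3}f$. As in [15], the depths $z_i(R)=e_3^\top(Rm_i+t(R))$ define the cone

$$
\mathcal K=\{R: z_i(R)>0\text{ for all }i\}.
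$$

### 2.3. Planar models.

For a planar model, choose the object frame so that $e_3^\top m_i=0$. Then

$$
f(R)=y^\top\Omega y,\qquad y=\begin{bmatrix}r_1\\ r_2\end{bmatrix}\in\mathbb R^6,
\tag{3}
$$

for a symmetric matrix $\Omega$ that can be formed in $O(n)$ operations. With the half-turn $S=\operatorname{diag}(-1,-1,1)$ we have

$$
f(RS)=f(R),\qquad z_i(RS)=-z_i(R).
$$

We call $\{R,RS\}$ a *mirror pair*. At most one member of a pair lies in $\mathcal K$.

### 2.4. Relaxations and certificates.

Let $\hat r=(1,\operatorname{vec}R)\in\mathbb R^{10}$, and write $f(R)=\hat r^\top C\hat r$. A *fixed semidefinite relaxation* is a set $\mathcal S$ of symmetric $10\times10$ matrices with three properties:

- it contains $\hat r\hat r^\top$ for every $R\in SO_3$;
- it is a linear image of the solution set of a linear matrix inequality, of any size;
- it does not depend on the data.

It is *tight* on an instance if $\inf_{X\in\mathcal S}\operatorname{tr}(CX)=f_*$.

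The *standard relaxation* imposes $X\succeq0$, $X_{11}=1$ and the linearizations of all quadratic equations valid on $SO_3$. It is tight whenever $f-f_*$ is a sum of squares of affine functions on $SO_3$. Each level of the moment hierarchy on $SO_3$ is also a fixed relaxation.

## 3. Geometry of the Half-Turn Symmetry.

### 3.1. Quaternion parameterization.

For $\xi=(\alpha,\beta)\in\mathbb C^2=\mathbb R^4$, define real quadratic forms by

$$
\begin{aligned}
r_0&=|\alpha|^2+|\beta|^2,\\
\zeta=r_1+ir_2&=\big(\alpha^2-\beta^2,\ i(\alpha^2+\beta^2),\ -2\alpha\beta\big),\\
r_3&=\big(2\operatorname{Re}\bar\alpha\beta,\ 2\operatorname{Im}\bar\alpha\beta,\ |\alpha|^2-|\beta|^2\big).
\end{aligned}
$$

On the unit sphere, $\xi\mapsto[r_1\ r_2\ r_3]$ is the usual double cover of $SO_3$. The following identities hold on all of $\mathbb R^4$:

$$
\begin{gathered}
\|r_1\|^2=\|r_2\|^2=r_0^2,\qquad r_1^\top r_2=0,\\
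r_0r_3=r_1\times r_2,\qquad r_3r_3^\top=r_0^2I-r_1r_1^\top-r_2r_2^\top .
\end{gathered}
\tag{4}
$$

After homogenization with $r_0$, affine functions on $SO_3$ correspond to quadratic forms in $\xi$, and quadratic functions to quartic forms. The map $R\mapsto RS$ becomes $\xi\mapsto i\xi$.

### 3.2. Invariant forms.

Under $\xi\mapsto i\xi$ the real quadratic forms split into two eigenspaces.

- The even space $Q_+$ consists of the Hermitian forms. The four entries of $w=(r_0,r_3)$ are a basis.
- The odd space $Q_-$ consists of the real parts of complex quadratic forms in $\alpha,\beta$. The six entries of $y=(r_1,r_2)$ are a basis.

For spaces of forms $A,B$, let $AB$ denote the span of their products. The invariant real quartics form the space

$$
F=Q_+Q_++Q_-Q_- .
$$

It is the direct sum of $Q_+Q_+$, which consists of the real forms of bidegree $(2,2)$ in $(\xi,\bar\xi)$, and the real parts of complex binary quartics. Hence $\dim F=9+10=19$.

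### 3.3. The feasible set.

Partition a symmetric $6\times6$ matrix $Y$ into $3\times3$ blocks $Y_{jk}$. Let $\nu(Y)\in\mathbb R^3$ have first entry $(Y_{12})_{23}-(Y_{12})_{32}$, with the other entries obtained cyclically. Thus $\nu(yy^\top)=r_1\times r_2$. Define

$$
N(Y)=\begin{bmatrix}1&\nu(Y)^\top\\ \nu(Y)&I-Y_{11}-Y_{22}\end{bmatrix}
$$

and

$$
\mathcal P=\{Y:\ Y\succeq0,\ N(Y)\succeq0,\ \operatorname{tr}Y_{11}=\operatorname{tr}Y_{22}=1,\ \operatorname{tr}Y_{12}=0\}.
\tag{5}
$$

This set is compact and convex. The inequality $I-Y_{11}-Y_{22}\succeq0$ is known from relaxations on Stiefel manifolds [5]. In (5) it is bordered by the normal vector of the target.

## 4. Exact Convex Formulation.

### 4.1. Main result.

**Theorem 4.1.**

(a) *The set $\mathcal P$ is the convex hull of the matrices $yy^\top$, where $y=(r_1,r_2)$ ranges over the orthonormal pairs in $\mathbb R^3$.*

(b) *Every nonnegative real quartic form $p$ on $\mathbb C^2=\mathbb R^4$ with $p(i\xi)=p(\xi)$ is a sum of squares of forms in $Q_+\cup Q_-$. Consequently, every nonnegative quadratic function on $SO_3$ that is invariant under $R\mapsto RS$ is a sum of squares of affine functions.*

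*Proof.* See Appendix A. □

**Corollary 4.2.** *For every planar model and all image points,*

$$
f_*=\min_{Y\in\mathcal P}\operatorname{tr}(\Omega Y).
\tag{6}
$$

*The optimal set of (6) is the convex hull of the matrices $yy^\top$ of the global minimizers of $f$ on $SO_3$. The standard relaxation is tight as well.*

*Proof.* The first two statements follow from (3) and part (a). For the third, apply part (b) to $f-f_*$. □

**Remark 4.1.** Among the involutive isometries of $SO_3$, only left and right multiplication by a half-turn have the property in (b). They lift to the orthogonal maps of $\mathbb R^4$ with square $-I$. Any other involution lifts, up to sign and conjugation, to a reflection or to $\operatorname{diag}(1,-1,-1,1)$. The Choi–Lam form [8]

$$
x_0^4+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_0x_1x_2x_3
$$

is nonnegative and is not a sum of squares. It is unchanged when $x_1,x_2$ are swapped, and when both change sign.

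### 4.2. Number of optimal poses.

**Theorem 4.3.** *For a planar model and any image points, the global minimizers of $f$ on $SO_3$ either are infinite in number or form at most four mirror pairs.*

*Proof.* See Appendix B. □

The bound is attained by the three-point instances with four solutions [12].

### 4.3. The cone constraint.

If one member of an optimal mirror pair lies in $\mathcal K$, it solves the constrained problem of [15]. This can be checked directly. It can fail for arbitrary data, in which case (6) is only a lower bound for the constrained problem. The following test excludes that case.

**Proposition 4.4.** *Let a planar model have diameter $D$, and let $\sigma^2$ be the smaller eigenvalue of its $2\times2$ covariance matrix, normalized by $1/n$. Suppose that every line of sight makes an angle at most $\vartheta<\pi/2$ with the optical axis. If*

$$
\sqrt{2f(R)/n}<\sigma\cos\vartheta-D\sin\vartheta,
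\tag{7}
$$

*then exactly one of $R,RS$ lies in $\mathcal K$. In particular, if some rotation satisfies (7), then every optimal mirror pair contains a global minimizer on $SO_3\cap\mathcal K$.*

*Proof.* Write $Rm_i+t(R)=(v_i,z_i)$ with $v_i\in\mathbb R^2$, and let $\delta_i$ be its distance from the line of sight. If neither rotation lies in $\mathcal K$, then $\min z_i\le0\le\max z_i$, so $|z_i|\le D$.

The function $\|v\|\cos\vartheta-|z|\sin\vartheta$ is 1-Lipschitz and is nonpositive on each line of sight. Therefore

$$
\|v_i\|\cos\vartheta\le\delta_i+D\sin\vartheta .
$$

The plane of the target contains a direction orthogonal to the optical axis, so the root mean square of the $\|v_i\|$ is at least $\sigma$. Taking root mean squares in the last inequality contradicts (7). □

For the four corners of a square seen within $10^\circ$ of the axis, (7) admits a root mean square residual of $0.24$ times the side length.

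### 4.4. Other estimation problems.

Theorem 4.1 uses only the symmetry, and it applies equally to the rows of $R$. It therefore gives exact formulations, again over $SO_3$, for the following costs:

- any positive semidefinite quadratic form in $(r_1,r_2,t)$, which covers planar targets with line correspondences, anisotropic weights, and each reweighted subproblem of a robust method as in [15, Section 9];
- $\sum_{k=1}^3r_k^\top A_kr_k$, which arises in fitting three orthogonal vanishing directions;
- the algebraic epipolar error when the direction of translation is known.

It also covers weak perspective, with no planarity assumption. Here one minimizes

$$
\sum_i\|W_i(a_i-s\Pi Rm_i-t)\|^2
$$

over $s\ge0$, $R\in SO_3$ and $t\in\mathbb R^2$. The $a_i\in\mathbb R^2$ are image points, $\Pi=[I_2\ \,0]$, and the $W_i$ are weight matrices. Eliminate $t$ and write the two rows of $s\Pi R$ as $y(\xi)$, with $\xi\in\mathbb R^4$ unconstrained. The cost becomes

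$$
p(\xi)=h-2b^\top y(\xi)+y(\xi)^\top Ay(\xi),\qquad A\succeq0 .
$$

Yang et al. [25] introduced a sum-of-squares relaxation of this quartic and found it exact in their experiments.

**Corollary 4.5.** *For every 3D model, all image points and all weights, $p-\inf p$ is a sum of squares of polynomials. The sum-of-squares relaxation of weak-perspective pose estimation thus never has a gap.*

*Proof.* Put $c=h-\inf p\ge0$. The values of $y(\xi)$ are closed under multiplication by real scalars, so $(b^\top y)^2\le c\,y^\top Ay$ on them. If $c=0$, then $p-\inf p=y^\top Ay$, which is a sum of squares. Otherwise

$$
p-\inf p=\frac{(c-b^\top y)^2}{c}+\Big(y^\top Ay-\frac{(b^\top y)^2}{c}\Big),
$$

and Theorem 4.1(b) applies to the second term. □

## 5. Implementation for Planar Models.

**Step 1:** Form $\Omega$ from (1)–(3).

**Step 2:** Solve (6), obtaining $Y$.

**Step 3:** Look for a nonzero symmetric $\Delta$ satisfying these linear conditions:

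- $\operatorname{tr}\Delta_{11}=\operatorname{tr}\Delta_{22}=\operatorname{tr}\Delta_{12}=0$;
- $\Delta$ annihilates $\ker Y$;
- $N(Y+\Delta)-N(Y)$ annihilates $\ker N(Y)$.

If there is none, go to Step 5.

**Step 4:** Choose the sign of $\Delta$ so that $\operatorname{tr}(\Omega\Delta)\le0$. Replace $Y$ by the last point of $\mathcal P$ on the ray $Y+\tau\Delta$, $\tau\ge0$, and return to Step 3.

**Step 5:** Factor $Y=yy^\top$ and set $R=[r_1\ \ r_2\ \ r_1\times r_2]$. Select the member of $\{R,RS\}$ in $\mathcal K$, if there is one, and compute $t$ from (2).

Step 4 lowers $\operatorname{rank}Y+\operatorname{rank}N(Y)$, which lies between 2 and 10. It is therefore executed at most eight times. When Step 3 finds no direction, $Y$ is an extreme point of $\mathcal P$, so Theorem 4.1(a) supplies the factorization in Step 5.

In exact arithmetic, Steps 3–5 thus turn *any* $Y\in\mathcal P$ into a rotation of cost at most $\operatorname{tr}(\Omega Y)$. If the optimal mirror pair is unique, the solution of (6) already has rank one. The value (6) also provides a stopping test for a local method, since $f(R)-f_*$ is the exact suboptimality of the current iterate on $SO_3$.

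## 6. Non-Planar Models.

Fix an integer $k\ge0$ and a finite-dimensional space $\mathcal H$ of semialgebraic functions on $SO_3$ that contains the constants. A number $\gamma$ is *$(\mathcal H,k)$-certified* for an instance if there is a finite sum

$$
f-\gamma=\sum_jg_jh_j^2\quad\text{on }SO_3,
\tag{8}
$$

where $h_j\in\mathcal H$ and each $g_j$ is a product of at most $k$ depths $z_i$. The empty product is allowed. This includes every sum-of-squares certificate of fixed degree that uses the inequalities defining $\mathcal K$.

Fix two points $p_+,p_-$ in front of the camera whose position vectors are neither parallel nor orthogonal. Choose the unit of length so that $\|p_+-p_-\|=2$. Let $u_\pm$ be their images and put $c_\pm=\pm e_1$. Then $(c_+,u_+)$ and $(c_-,u_-)$ are two noise-free correspondences.

**Theorem 6.1.** *For every $\mathcal H$, every $k$ and every $\eta>0$, there is an instance such that*

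(i) *each $(m_i,u_i)$ is within $\eta$ of $(c_+,u_+)$ or $(c_-,u_-)$;*

(ii) *every global minimizer of $f$ on $SO_3$ lies in $\mathcal K$;*

(iii) *the supremum of the $(\mathcal H,k)$-certified numbers is strictly less than $f_*$.*

*Moreover, every fixed semidefinite relaxation fails to be tight on some instance satisfying (i) and (ii).*

*Proof.* See Appendix C. □

**Remark 6.1.** By (i), one pose explains all the correspondences with reprojection error $O(\eta)$, and the model lies within $\eta$ of a plane. Corollary 4.2 therefore has no uniform extension to nearly planar models. There is no conflict with [9], whose noise threshold depends on the geometry: the models here are nearly collinear, and their number of points is not bounded. The theorem does not address certificates that depend on the data in other ways, for example through data-dependent denominators.

## 7. Conclusion.

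For the object-space cost under full perspective, we have shown the following.

- For planar targets, minimization over $SO_3$ is exactly an SDP with blocks of sizes 6 and 4, whatever the data.
- Its solution yields an optimal pose. Under condition (7), this pose also solves the cone-constrained problem.
- A planar instance with finitely many optimal poses has at most four mirror pairs of them.
- For general targets, no fixed semidefinite relaxation is always tight, even with arbitrarily small noise.

Under weak perspective, the sum-of-squares relaxation is exact for every target.

## 8. Appendix A: Proof of Theorem 4.1.

### 8.1. The dual cone.

Let

$$
\mathcal C=\{\ell\in F^*:\ \ell(q^2)\ge0\text{ for all }q\in Q_+\cup Q_-\}.
$$

For $\ell\in\mathcal C$, let $\rho_\pm$ and $W_\pm$ be the rank and the kernel of the positive semidefinite form $(q,q')\mapsto\ell(qq')$ on $Q_\pm$. A form $q\in Q_\pm$ lies in $W_\pm$ exactly when $\ell(q^2)=0$. Evaluation at $\xi$ is denoted by $\mathrm{ev}_\xi$.

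By (4), the 21 products of entries of $y$ span $F$. Since $\dim F=19$, their linear relations are generated by $\|r_1\|^2=\|r_2\|^2$ and $r_1^\top r_2=0$. Hence $\ell\mapsto Y=\ell(yy^\top)$ identifies $F^*$ with the symmetric matrices satisfying $\operatorname{tr}Y_{11}=\operatorname{tr}Y_{22}$ and $\operatorname{tr}Y_{12}=0$.

A nonzero $\ell\in\mathcal C$ has $\ell(r_0^2)=\frac12\operatorname{tr}Y>0$. When $\ell(r_0^2)=1$, (4) gives $\ell(ww^\top)=N(Y)$. Thus $\mathcal P$ is a compact base of $\mathcal C$. We shall show that every extreme ray of $\mathcal C$ is generated by an evaluation.

### 8.2. Functionals of low rank.

**Lemma A.1.** *If $\ell\in\mathcal C$ has $\rho_-\le2$, then $\rho_+\le2$.*

*Proof.* The complex binary quadratics $q$ with $\operatorname{Re}q\in W_-$ form a real subspace $V\subset\mathbb C^3$ of dimension at least 4. Hence there is a nonzero $q\in V\cap iV$, and $\ell(|q|^2)=0$. Factor $q=ll'$ into complex linear forms. Then

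$$
|l|^2|l'|^2=(\operatorname{Re}\bar l l')^2+(\operatorname{Im}\bar l l')^2,
$$

so the Hermitian forms $\operatorname{Re}\bar ll'$ and $\operatorname{Im}\bar ll'$ lie in $W_+$.

If $l,l'$ are independent, so are these two forms, and $\rho_+\le2$. Otherwise $|l|^2\in W_+$. Then $\ell(|l|^2|l''|^2)=0$ for every linear form $l''$, and the first case applies with any $l''$ independent of $l$. □

**Lemma A.2.** *If $\ell\in\mathcal C$ has $\rho_+\le2$, then $\ell$ is a nonnegative combination of evaluations.*

*Proof.* Write $\ell(ww^\top)=aa^\top+bb^\top$, and put $E=\operatorname{diag}(1,-1,-1,-1)$. Since $w^\top Ew=0$, we have $a^\top Ea+b^\top Eb=0$. As in [24], replace $(a,b)$ by

$$
(a\cos\theta+b\sin\theta,\ -a\sin\theta+b\cos\theta).
$$

For some $\theta\in[0,\pi/2]$, both vectors are then null for $E$.

Every null vector is $\pm w(\xi)$ for some $\xi$. So $\ell$ agrees on $Q_+Q_+$ with a sum of two evaluations. A complex linear change of coordinates preserves $Q_\pm$ and the set of evaluations. We may therefore assume that

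$$
\ell=s_1\mathrm{ev}_{(1,0)}+s_2\mathrm{ev}_{(0,1)}\quad\text{on }Q_+Q_+,\qquad s_1,s_2\ge0 .
$$

If the two evaluation points are dependent over $\mathbb C$, we take $s_2=0$.

Extend $\ell$ complex linearly. Since $\ell(|\alpha\beta|^2)=0$, both $\operatorname{Re}\alpha\beta$ and $\operatorname{Im}\alpha\beta$ lie in $W_-$. Therefore

$$
\ell(\alpha^3\beta)=\ell(\alpha^2\beta^2)=\ell(\alpha\beta^3)=0 .
$$

The inequalities $\ell\big((\operatorname{Re}e^{i\theta}\alpha^2)^2\big)\ge0$ give $|\ell(\alpha^4)|\le s_1$. Every point of the closed unit disc is the midpoint of two points of the unit circle, so

$$
\ell(\alpha^4)=\tfrac12s_1(\alpha_1^4+\alpha_2^4),\qquad|\alpha_1|=|\alpha_2|=1 .
$$

Choose $\beta_1,\beta_2$ in the same way. Then

$$
\ell=\tfrac12s_1\big(\mathrm{ev}_{(\alpha_1,0)}+\mathrm{ev}_{(\alpha_2,0)}\big)+\tfrac12s_2\big(\mathrm{ev}_{(0,\beta_1)}+\mathrm{ev}_{(0,\beta_2)}\big),
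$$

because the two sides agree on $Q_+Q_+$ and on all complex binary quartics. □

### 8.3. Extreme rays.

Let $\ell$ generate an extreme ray of $\mathcal C$, and put

$$
G=W_+Q_++W_-Q_-\subset F .
$$

If $\ell'\in F^*$ vanishes on $G$, then $\ell\pm\tau\ell'\in\mathcal C$ for small $\tau>0$. By extremality, $\ell'$ is a multiple of $\ell$. Hence $\dim G=18$. Counting products in bases adapted to $W_\pm$ gives

$$
18\le\Big(10-\binom{\rho_++1}2\Big)+\Big(21-\binom{\rho_-+1}2\Big).
$$

So $\rho_+\le2$, or $\rho_-\le2$, or $\rho_+=\rho_-=3$. In the first two cases, Lemmas A.1 and A.2 and extremality show that $\ell$ is a multiple of an evaluation.

Suppose that $\rho_+=\rho_-=3$. Let $q_0$ span $W_+$, and let $q_1,q_2,q_3$ span $W_-$. Regard them as polynomials in the four real coordinates of $\xi$, and allow these coordinates to take complex values.

*Case 1: the four quadrics have a common zero $x\in\mathbb C^4\setminus\{0\}$.* Evaluation at $x$ is a nonzero complex-valued functional on $F$, because some $q\in Q_+\cup Q_-$ has $q(x)^2\ne0$. Its real and imaginary parts vanish on $G$. Thus $\mathrm{ev}_x=c\ell$ with $c\ne0$. The matrix $cY=y(x)y(x)^\top$ then has rank at most one, contrary to $\rho_-=3$.

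*Case 2: they have no such zero.* They then form a regular sequence, so all their syzygies are generated by the Koszul relations. Thus any relation $\sum_{j=0}^3q_jh_j=0$ with real quadratic forms $h_j$ has $h_j=\sum_lc_{jl}q_l$ for a constant skew-symmetric matrix $(c_{jl})$. If $h_0\in Q_+$, this forces $c_{01}=c_{02}=c_{03}=0$. The map

$$
Q_+\times Q_-\times Q_-\times Q_-\to G,\qquad(h_0,\dots,h_3)\mapsto\sum_jq_jh_j,
$$

therefore has a three-dimensional kernel. Its image has dimension $4+18-3=19$, contrary to $\dim G=18$.

Every extreme ray is thus generated by an evaluation. So every extreme point of $\mathcal P$ is $yy^\top$ for an orthonormal pair. All these matrices lie in $\mathcal P$, and (a) follows.

### 8.4. Sums of squares.

Let $\Sigma\subset F$ be the cone of sums of squares of elements of $Q_+\cup Q_-$. It is closed, since integration over the unit sphere bounds the two Gram matrices of any bounded family in $\Sigma$. Its dual cone is $\mathcal C$. A nonnegative $p\in F$ is nonnegative under all evaluations, hence on $\mathcal C$. By duality $p\in\Sigma$, which proves (b). □

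## 9. Appendix B: Proof of Theorem 4.3.

Suppose that the set $Z$ of optimal mirror pairs is finite. Let $\ell$ be the sum of the evaluations at unit representatives of its members, with $W_\pm$ and $\rho_\pm$ as in Appendix A.

Each representative is a common zero of $W_+$ and $W_-$. Conversely, let a unit vector $\xi$ be a common zero. Then $\ell-\tau\,\mathrm{ev}_\xi\in\mathcal C$ for small $\tau>0$. Applying this functional to $f-f_*r_0^2\in\Sigma$ gives $f(\xi)\le f_*$. So $Z$ is exactly the set of nonzero common zeros in $\mathbb R^4$, modulo real scaling and multiplication by $i$.

Distinct members of $Z$ have distinct normals $r_3$. Otherwise their vectors $y$ would span a plane containing a whole circle $y(e^{i\theta}\xi)$, and $Z$ would be infinite. We now distinguish three cases.

**Case $\rho_+\le2$.** Three distinct points of a sphere are not collinear, so their vectors $(1,r_3)$ are independent. Hence $|Z|\le2$.

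**Case $\rho_+=3$.** The Hermitian form spanning $W_+$ vanishes on at least three complex lines, so it is indefinite. After a complex linear change of coordinates it is $\operatorname{Im}\bar\alpha\beta$. Its zeros are $e^{i\theta}(a,b)$ with $a,b$ real, and their mirror pairs are parameterized by

$$
\big((\cos2\theta:\sin2\theta),\,(a:b)\big)\in\mathbb{RP}^1\times\mathbb{RP}^1 .
$$

The elements of $W_-$ become forms of bidegree $(1,2)$.

Suppose that these forms have a nonconstant real common factor. If that factor has a real zero, it has infinitely many. If it has none, it has bidegree $(0,2)$. The quotients then have bidegree $(1,0)$, so their common real zero set is empty or infinite. Both alternatives are impossible, since $Z$ is finite and nonempty. Two general elements of $W_-$ are therefore coprime, and Bézout's theorem gives $|Z|\le1\cdot2+2\cdot1=4$.

**Case $\rho_+=4$.** Now $W_+=0$. Let $L\subset\mathbb C^3$ be the real span of the vectors $\zeta$ of the members of $Z$. Then $Z$ is the set of real lines in $L$ on which $\zeta^\top\zeta=0$. By Lemma A.1, $\dim L=\rho_-\ge3$.

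If $\dim L=3$, the real and imaginary parts of $\zeta^\top\zeta$ define two conics. Their real intersection is finite and spans the plane, so they are independent and have no common component. Hence $|Z|\le4$.

If $\dim L\ge4$, choose members $\zeta_1,\dots,\zeta_4$ of $Z$ that are independent over $\mathbb R$. The numbers $c_{jl}=\zeta_j^\top\zeta_l$, $j\ne l$, are nonzero. Indeed, orthogonal isotropic vectors in $\mathbb C^3$ are proportional, and so have the same normal. Each nonzero real solution of

$$
\sum_{j<l}c_{jl}s_js_l=0
$$

gives a member $\sum_js_j\zeta_j$ of $Z$.

If for some $j$ the three numbers $c_{jl}$ span $\mathbb C$ over $\mathbb R$, the implicit function theorem gives a surface of solutions through the $j$th coordinate vector. Otherwise all six numbers are real multiples of one complex number. There is then a single real equation, and its gradient at a coordinate vector is nonzero. In both situations $Z$ is infinite, a contradiction. □

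## 10. Appendix C: Proof of Theorem 6.1.

Two heavily repeated correspondences will confine the pose to a torus. Further correspondences will place a small copy of Motzkin's polynomial on that torus.

### 10.1. From relaxations to certificates.

The following argument is standard [13, 21, 11].

**Lemma C.1.** *For every fixed semidefinite relaxation there is a space $\mathcal H$ such that, on every instance where the relaxation is tight, $f_*$ is $(\mathcal H,0)$-certified.*

*Proof.* Write the relaxation as a linear image of $\{v:M(v)\succeq0\}$. Restrict $v$ to the affine hull of this set and remove the common kernel of the matrices $M(v)$. The inequality is then strictly feasible. Choose semialgebraically a feasible $v(R)$ that maps to $\hat r\hat r^\top$.

If the relaxation is tight, semidefinite duality gives $B\succeq0$ and $c\ge0$ with

$$
f(R)-f_*=c+\operatorname{tr}\big(BM(v(R))\big)=c+\big\|B^{1/2}M(v(R))^{1/2}\big\|_F^2 .
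$$

Take $\mathcal H$ to be the span of $1$ and the entries of $M(v(R))^{1/2}$. □

It remains to prove (i)–(iii).

### 10.2. A torus of poses.

Let $P$ be the plane spanned by $p_+,p_-$. Choose a positively oriented orthonormal frame $b_1,b_2,b_3$ with $b_1=(p_+-p_-)/2$ and $b_2\in P$. Put

$$
d=b_1\cos\theta+b_2\sin\theta,\qquad d'=-b_1\sin\theta+b_2\cos\theta .
$$

Define the linear map $T:P\to P$ by $Tp_\pm=\pm p_\pm$. The poses that put $c_+$ and $c_-$ exactly on their lines of sight form the torus $\mathcal T$ given by

$$
r_1=d,\quad r_2=d'\cos\psi+b_3\sin\psi,\quad r_3=-d'\sin\psi+b_3\cos\psi,\quad t=Td .
\tag{9}
$$

For a correspondence $(m,u)$ with projector $U$, let $e_{m,u}$ be the restriction of $\|(I-U)(Rm+t)\|^2$ to $\mathcal T$. Let $\mathcal V$ be the space of trigonometric polynomials of degree at most two in each of $\theta,\psi$ whose average over $\psi$ has no first harmonic in $\theta$.

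**Lemma C.2.** *For every $\eta>0$, each element of $\mathcal V$ is a constant plus a nonnegative combination of functions $e_{m,u}$, with each $(m,u)$ at distance less than $\eta$ from $(c_+,u_+)$ or $(c_-,u_-)$.*

*Proof.* Let $\mathcal W$ be the span of $1$ and all the functions $e_{m,u}$. We first show that $\mathcal V\subset\mathcal W$.

As $u$ ranges over any open part of the image plane, the matrices $I-U$ span the symmetric matrices. Comparing coefficients in $m$ shows that $\mathcal W$ contains the entries of $a\odot b=ab^\top+ba^\top$ for all $a,b\in\{r_1,r_2,r_3,t\}$.

Call a product of harmonics of order $j$ in $\theta$ and order $l$ in $\psi$ a function of type $(j,l)$. From (9), in the frame $b_1,b_2,b_3$, we obtain all functions of the following types.

| Products | Entries within $P$ | Entries between $P$ and $b_3$ |
|---|---|---|
| $r_2\odot r_2,\ r_2\odot r_3,\ r_3\odot r_3$ | $(0,0),(0,2),(2,0),(2,2)$ | $(1,2)$ |
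| $r_1\odot r_2,\ r_1\odot r_3$ | $(2,1)$ | $(1,1)$ |

The average of $Td\odot d'$ over $\theta$ is $\frac12(JT^\top-TJ)=-TJ\ne0$, where $J$ is the quarter-turn of $P$ and we used $\operatorname{tr}T=0$. The remaining part of $Td\odot d'$ consists of second harmonics. Hence $t\odot r_2$ and $t\odot r_3$ supply type $(0,1)$. We now have every type except $(1,0)$, so $\mathcal V\subset\mathcal W$.

Suppose that the convex cone described in the lemma is not all of $\mathcal W$. Then some nonzero $\Lambda\in\mathcal W^*$ is nonnegative on it. In particular $\Lambda(1)=0$. For fixed $u$, the polynomial $m\mapsto\Lambda(e_{m,u})$ is harmonic, because its Laplacian is

$$
2\Lambda\big(\operatorname{tr}R^\top(I-U)R\big)=4\Lambda(1)=0 .
$$

For $u=u_\pm$ it vanishes at $c_\pm$ and is nonnegative nearby. By the minimum principle it vanishes identically. Its coefficient of $(e_1^\top m)^2$ gives $\Lambda\big((u_\pm^\top d)^2\big)=0$.

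Since $u_+,u_-$ are neither parallel nor orthogonal, the forms $\|d\|^2$, $(u_+^\top d)^2$ and $(u_-^\top d)^2$ span the quadratic forms on $P$. So $\Lambda$ annihilates all of these. In particular $\Lambda(e_{c_+,u})=0$ for every $u$, because $Rc_++t=(I+T)d$.

The minimum principle now gives $\Lambda(e_{m,u})=0$ for all $m$ and all $u$ near $u_+$. These functions span $\mathcal W$ together with $1$. Thus $\Lambda=0$, a contradiction. □

### 10.3. Construction of the instances.

Let $\delta$ be the smaller of the depths of $p_\pm$. We may assume $\eta<\delta/4$. Let $\mathcal O$ be the open set of poses that give both $c_+$ and $c_-$ depth greater than $\delta/2$. It meets $\mathcal T$ at $\theta=0$. On $\mathcal O$, every model point allowed by (i) has depth greater than $\delta/4$.

The restrictions to $\mathcal T$ of the functions in $\mathcal H$ are semialgebraic. They are therefore real analytic on a common dense open subset of $\mathcal T$. Choose a base point $(\theta_0,\psi_0)$ in that subset and in $\mathcal O$, and use the coordinates

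$$
x_1=\tan\frac{\theta-\theta_0}2,\qquad x_2=\tan\frac{\psi-\psi_0}2 .
$$

For $0<\epsilon<1$, define

$$
q_\epsilon=\frac{x_1^2x_2^4+\epsilon^4x_1^4x_2^2-3\epsilon^6x_1^2x_2^2+\frac13\epsilon^4x_2^4}{(1+x_1^2)^2(1+x_2^2)^2}.
\tag{10}
$$

This is a trigonometric polynomial of degree at most two in each angle. Its average over $\psi$ is

$$
\frac{3(1-\epsilon^6)x_1^2+\epsilon^4(1+x_1^4)}{8(1+x_1^2)^2}.
$$

This expression is unchanged by $x_1\mapsto-1/x_1$, that is, by $\theta\mapsto\theta+\pi$. Hence $q_\epsilon\in\mathcal V$.

Under the substitution $x_1=\epsilon X_1$, $x_2=\epsilon^3X_2$, the numerator of (10) becomes

$$
\epsilon^{14}\Big(\mu(X)+\tfrac13\epsilon^2X_2^4\Big),\qquad\mu(X)=X_1^2X_2^2(X_1^2+X_2^2-3).
\tag{11}
$$

The arithmetic–geometric mean inequality gives $\mu\ge-1$, and $\mu(1,1)=-1$. Thus

$$
-\epsilon^{14}\le\min q_\epsilon<0 .
$$

Moreover, $q_\epsilon$ is negative only where $X_1^2+X_2^2<3$. For small $\epsilon$, all its minimizers therefore lie in $\mathcal O$.

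By Lemma C.2 there is a weighted object-space cost $\phi_1$, with correspondences satisfying (i), whose restriction to $\mathcal T$ is $q_\epsilon$ plus a constant. Let $\phi_0$ be the cost of the two correspondences $(c_\pm,u_\pm)$. It vanishes exactly on $\mathcal T$, and its Hessian in $t$ is a fixed positive definite matrix.

Consider $\omega\phi_0+\phi_1$ as $\omega\to\infty$, with $\epsilon$ fixed. At its global minimizers $\phi_0=O(1/\omega)$. They therefore stay bounded and accumulate only at minimizers of $\phi_1$ on $\mathcal T$, and the minimum value tends to $\min_{\mathcal T}\phi_1$.

Likewise, for $(R,t)\in\mathcal T$, the optimal translation for $R$ is within $O(\omega^{-1/2})$ of $t$. The reduced cost lies between the value of $\phi_1$ at that translation and $\phi_1(R,t)$. It thus tends to $\phi_1(R,t)$ uniformly on $\mathcal T$.

Take $\omega$ large and approximate all weights by positive rationals. Clear denominators and repeat each correspondence according to its weight. A further small perturbation makes the points distinct, if desired. For each small $\epsilon$ we obtain an unweighted instance satisfying (i) and (ii), and a number $\kappa>0$, such that on $\mathcal T$

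$$
\big|\kappa(f-f_*)-(q_\epsilon-\min q_\epsilon)\big|\le\epsilon^{15},\qquad\|t(R)-t\|\le\epsilon .
\tag{12}
$$

### 10.4. Absence of a certificate.

Suppose that (iii) fails for these instances along a sequence $\epsilon\to0$. Since $\mathcal H$ contains the constants, every number below $f_*$ is then certified. In particular, there are representations

$$
\kappa(f-f_*)+\epsilon^{14}=\sum_jg_jh_j^2
\tag{13}
$$

of the form (8). Restrict them to the part of $\mathcal T$ given by the box $|X_1|,|X_2|\le1$. By (11) and (12), after passing to a subsequence, $\epsilon^{-14}$ times the left side tends uniformly to $\mu+c$ for some constant $c$.

On this box the depths are bounded below by a positive constant and vary by $O(\epsilon)$, uniformly over the correspondences. Therefore

$$
g_j=g_j(0)\big(1+O(\epsilon)\big),\qquad g_j(0)>0,
$$

uniformly in $j$. All terms in (13) are nonnegative on the box. It follows that $\epsilon^{-14}\sum_jg_j(0)h_j^2$ also tends uniformly to $\mu+c$.

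Give $x_1,x_2$ the weights $1,3$. The germs at the base point of the restrictions of $\mathcal H$ to $\mathcal T$ form a finite-dimensional space of analytic functions, filtered by weighted order of vanishing. Choose a basis $a_1,\dots,a_s$ adapted to this filtration. Its weighted initial forms $A_1,\dots,A_s$, of degrees $n_1,\dots,n_s$, are linearly independent polynomials. Uniformly on the box,

$$
a_{l,\epsilon}(X):=\epsilon^{-n_l}a_l(\epsilon X_1,\epsilon^3X_2)\longrightarrow A_l(X).
$$

Expanding the $h_j$ in this basis gives

$$
\epsilon^{-14}\sum_jg_j(0)h_j^2=\sum_{l,l'}(B_\epsilon)_{ll'}\,a_{l,\epsilon}\,a_{l',\epsilon},\qquad B_\epsilon\succeq0 .
$$

The $L^2$ Gram matrices of the $a_{l,\epsilon}$ on the box tend to a positive definite matrix. Integrating the last identity therefore shows that $B_\epsilon$ is bounded. A convergent subsequence expresses $\mu+c$ as a sum of squares of polynomials.

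This is impossible for any $c$, by Motzkin's argument [17]. The Newton polygon of $\mu+c$ allows only the monomials $1$, $X_1X_2$, $X_1^2X_2$ and $X_1X_2^2$ in the polynomials being squared. The coefficient of $X_1^2X_2^2$ would then be nonnegative, whereas it equals $-3$. Hence (iii) holds for all sufficiently small $\epsilon$. □
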